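# A short proof that finding discriminating patterns is NP-hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The discriminating pattern (DP) problem asks for a set of features that maximizes the number of positive individuals carrying it minus the number of negative ones. Yosef *et al.* showed that DP is NP-hard. Their proof, like the standard proofs for an equivalent learning problem, encodes a constrained optimization problem and must show that breaking a constraint never pays.

**Results:** We prove the same theorem directly from 3SAT by multiplying out the clauses. The variables become the features and the terms of the expansion become the individuals. The weight of every pattern is then minus the number of clauses it violates, and this one identity gives both directions of the reduction.

## 1 INTRODUCTION

A basic task in association studies is to find a combination of genetic features that is common among cases and rare among controls. Yosef *et al.* (2007) formalized it as the DP problem and showed that it is NP-hard. Their proof, which they credit to O. Regev, is a reduction from Set Cover.

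In learning theory the same problem is called maximum agreement for monotone conjunctions. Its hardness goes back to a reduction from Vertex Cover by Angluin and Laird (1988); see Diochnos (2026) for a recent exposition and Kearns *et al.* (1994) for a reduction from Set Cover. A particularly short argument, from Independent Set, is given by Bannach *et al.* (2022, Lemma 3.1) in the language of weighted formulas. Hardness of approximating the agreement was proved by Ben-David *et al.* (2000), Bshouty and Burroughs (2002) and Feldman (2006).

Here we show that no intermediate optimization problem is needed. The weight of a pattern is a polynomial in 0–1 variables, with one signed monomial per individual, so it is enough to write a formula as such a polynomial. The algebra is not new. Expressing clauses as products is standard in pseudo-Boolean optimization (Boros and Hammer, 2002), and Bannach *et al.* (2022, Lemma 4.1) remove negations from weighted formulas by the same expansion, as a step in a parameterized algorithm. Our contribution is to observe that this expansion alone proves the hardness of DP.

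Section 2 states the problem. Section 3 gives the proof and compares it with earlier ones, and Section 4 concludes.

## 2 PROBLEM DEFINITION

The data form a bipartite graph $G=(P,F,E,w)$ between a set $P$ of *individuals* and a set $F$ of *features*. Each individual $p$ has a set of neighbors $N(p)\subseteq F$ and a weight $w(p)\in\{-1,1\}$, whose sign makes it a *negative* or a *positive*. Distinct individuals may have the same neighbors.

A *pattern* is a subset $F'\subseteq F$. Together with the individuals that carry all of its features, it forms a biclique of weight

$$W(F')=\sum_{p\,:\,F'\subseteq N(p)} w(p).$$

DEFINITION 1 (DP; Yosef *et al.*, 2007). *The input is a graph $G$ as above, and the goal is to maximize $W(F')$ over all $F'\subseteq F$. The decision version asks whether $W(F')\ge k$ for some $F'$, where $k$ is a given integer.*

The rule that labels an individual positive iff it carries $F'$ is correct on $W(F')+|P^-|$ individuals, where $P^-$ is the set of negatives. This is the equivalence with maximum agreement mentioned above.

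We use one outside result, the NP-hardness of 3SAT: it is NP-hard to decide whether a conjunction of clauses, each a disjunction of at most three literals, is satisfiable (Cook, 1971; Karp, 1972).

## 3 COMPLEXITY ANALYSIS

### 3.1 The reduction

THEOREM 1. *The decision version of DP is NP-hard.*

*Proof.* Let $\varphi$ be a 3SAT formula with $m$ clauses over a set $F$ of variables, taking the values 0 (false) and 1 (true). Write $\neg x$ as $1-x$. The product of the negated literals of a clause is 1 if the clause is violated and 0 otherwise. For instance, $x\vee y\vee\neg z$ gives

$$(1-x)(1-y)z=z-xz-yz+xyz.$$

Multiply out these products and add them, without collecting like terms. After a change of sign we obtain, for every assignment,

$$-(\text{number of violated clauses})=\sum_{p\in P}w(p)\prod_{x\in A_p}x. \tag{1}$$

Here $P$ indexes the at most $8m$ terms, $w(p)=\pm1$ is the sign of term $p$, and $A_p$ is the (possibly empty) set of variables in it.

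Take the terms as individuals and the variables as features, and set $N(p)=F\setminus A_p$. This defines a DP instance in polynomial time. Identify each pattern $F'$ with the assignment whose set of false variables is $F'$. The product in term $p$ is 1 if $F'$ avoids $A_p$, that is, if $F'\subseteq N(p)$, and is 0 otherwise. So the right-hand side of (1) is $W(F')$. Hence some pattern has $W(F')\ge 0$ iff $\varphi$ is satisfiable. ∎

Definition 1 allows a biclique to have an empty side. Appendix A shows that the theorem does not depend on this convention.

### 3.2 Comparison with earlier proofs

*The Set Cover proof.* Yosef *et al.* first restate DP as the problem of minimizing the weight of a union of neighborhoods. They replicate every element of the universe, so that leaving one uncovered costs more than choosing all the sets. They then compute a threshold and treat the two implications separately. Our proof has no penalty to calibrate and no threshold to compute. It shares with theirs only the device of describing an individual by the features it lacks.

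*The Independent Set proof.* In our notation, the argument of Bannach *et al.* uses the polynomial $\sum_v x_v-\sum_{uv}x_ux_v$, summed over the vertices and edges of a graph. This avoids replication, but a solution of high weight need not be an independent set. The converse therefore takes a further argument, which deletes endpoints of offending edges and checks that the weight does not drop. In our reduction nothing has to be repaired, since the patterns that reach the threshold are exactly the satisfying assignments.

*The starting problem.* The textbook hardness proofs for Set Cover, Vertex Cover and Independent Set themselves begin with 3SAT (Garey and Johnson, 1979), and we bypass these reductions too. One can also avoid the repair step by starting from Max-2SAT or Max-Cut, which to our recollection are the respective choices of Ben-David *et al.* and of Bshouty and Burroughs. For Max-Cut the polynomial is $\sum_{uv}(x_u+x_v-2x_ux_v)$. That route moves the gadgets into the cited theorem: Garey *et al.* (1976) reach Max-2SAT from 3SAT by a ten-clause gadget, and unweighted Max-Cut by a second reduction.

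The graph reductions do yield instances in which each individual lacks at most two features, whereas ours may lack three. That restriction is not part of the theorem of Yosef *et al.*

## 4 CONCLUSIONS

Any sum of signed monomials in 0–1 variables is the weight function of a DP instance with one individual per term. A clause of at most three literals expands into at most eight such terms. The hardness of DP thus follows from that of 3SAT by the distributive law, with no auxiliary variables and no argument about optimal solutions.

## APPENDIX A

### Nonempty and maximal bicliques

Theorem 1 still holds if solutions must be maximal bicliques with both sides nonempty. Add to the instance a feature $f_0$ and a positive individual $p_0$, each adjacent to the entire opposite side. A pattern $F''$ now has weight $W(F''\setminus\{f_0\})+1$, so weight at least 1 is possible only if $\varphi$ is satisfiable.

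Conversely, let $F'$ be the set of false variables of a satisfying assignment. The pattern $F'\cup\{f_0\}$ has weight 1, is nonempty, and is carried by $p_0$. Adding to it every feature common to its carriers leaves the carriers unchanged and makes the biclique maximal.
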